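\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\eps}{\varepsilon}

\title{\bf Exact Formation Path Following of 5DOF AUVs at Constant Speed:\\ Curvature Bounds Suffice Only for a Line Abreast}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when a curvature bound can guarantee that underactuated autonomous underwater vehicles follow a 3D path in formation.
We consider the five-degree-of-freedom model with damped sway and heave, speed-dependent Coriolis coupling and a unique stable straight-line trim.
The formation is fixed in the path-tangential frame and advances at constant speed, and the vehicles must remain in a given compact envelope of nonsingular forward motion.
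We show that a curvature bound suffices if and only if the vehicles are in line abreast.
For every other formation, there are smooth paths with periodic, arbitrarily small curvature that no controller can follow exactly, or asymptotically with bounded rates.
A bound on the $\alpha$-H\"older norm of the curvature suffices for these formations if and only if $\alpha>1/2$.
As a consequence, the best curvature bound for $n$ vehicles with a fixed minimum separation is of order $1/n$.
\end{abstract}

\section{Introduction}
Groups of autonomous underwater vehicles (AUVs) are often required to hold a fixed shape while traveling along a curve.
A torpedo-shaped vehicle has no direct control of its sway and heave, and turning excites both.
Path-following guarantees therefore restrict the path, usually by bounding its curvature.

Belleter \emph{et al.} \cite{belleter} give such a bound for one vessel in the plane, and Eek \emph{et al.} \cite{eek} give one for the barycenter of two vessels.
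Matou\v{s}, Pettersen and Paliotta \cite{source} consider $n$ vehicles with five degrees of freedom (DOFs) in 3D, in an arbitrary formation attached to the path-tangential frame.
Their conditions on the path are a slope bound and two curvature bounds that grow linearly with $n$.
Their analysis covers the barycenter, and they list the stability of formation keeping as future work.
A later paper \cite{singfree} proves semiglobal exponential stability for a modified controller and a 6DOF model.
All of these results are sufficient conditions for particular controllers.
Controller-independent feasibility of formations has been studied for kinematic agents \cite{tabuada,he}, which have no sway or heave dynamics.

This paper asks how far the guarantee in \cite{source} can be extended to formation keeping by \emph{any} controller.
We use the model and the formations of \cite{source}, under the assumptions in Section~\ref{sec:model}.
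We require a constant speed along the path, and we confine the vehicles to an arbitrary compact envelope of nonsingular forward motion.
In this setting we prove the following.
\begin{itemize}
\item If one vehicle is off the lateral axis of the formation, no curvature bound guarantees exact following.
Neither does a bound on the $1/2$-H\"older norm of the curvature (Theorem~\ref{thm:neg}).
This applies to the triangle simulated in \cite{source}.
\item A bound on the $\alpha$-H\"older norm suffices for every $\alpha>1/2$.
So does a bound on the curvature and on an explicit \emph{area rate}, which vanishes for a line abreast.
In both cases, with known current and small initial velocity, acceleration and attitude errors, a feedback law makes all position errors converge exponentially (Theorem~\ref{thm:pos}).
\item The best curvature bound over all formations with a fixed separation is of order $1/n$ (Corollary~\ref{cor}).
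\end{itemize}
To our knowledge, neither the classification of formations nor the threshold exponent was known for underactuated vehicles.

The mechanism is as follows.
The velocity of a vehicle away from the barycenter depends on the two curvatures of the path.
When these oscillate out of phase, the velocity can trace small loops.
The sway equation contains the product of surge speed and yaw rate, so each loop leaves some sway behind, and rapid loops outpace the damping.
The main difficulty is that this effect can vanish at some attitudes, where a vehicle might settle.
We rule this out on the whole envelope.

Several of our tools are classical.
Oscillatory inputs generate Lie brackets \cite{kurzweil,sussmannliu}, and this has long been used to steer underwater vehicles \cite{leonard}; here the oscillation comes from the path and acts against the controller.
The role of the exponent $1/2$ for driven differential equations, and the fact that curves of small H\"older norm can enclose large area, are known from Young integration and rough path theory \cite{young,lyons,friz}.
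The change of variables in Lemma~\ref{lem:normal} is that of Doss and Sussmann \cite{doss,sussmann}, with the area term retained.

Section~\ref{sec:model} presents the model and Section~\ref{sec:obj} the objective.
Section~\ref{sec:control} gives the controller used for the positive results.
The main theorems are proved in Section~\ref{sec:analysis}, an explicit example follows in Section~\ref{sec:example}, and Section~\ref{sec:concl} concludes.
The lemmas are proved in the appendices.

\section{Model}\label{sec:model}
\subsection{Vehicle Model in Component Form}
Let $p\in\R^3$ be the position of a vehicle and $\eta=(\theta,\psi)$ its pitch and yaw.
Let $e_z=(0,0,1)$ and $e_h=(\cos\psi,\sin\psi,0)$.
The rotation matrix $R(\theta,\psi)$ has the columns
\[
e_1=e_h\cos\theta-e_z\sin\theta,\qquad e_2=(-\sin\psi,\cos\psi,0),\qquad e_3=e_h\sin\theta+e_z\cos\theta .
\]
Let $V_c$ be the constant ocean current, and let $u,v,w$ be the surge, sway and heave velocities \emph{relative to the water}.
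In these variables, the model of \cite{source} is
\begin{equation}\label{eq:model}
\begin{gathered}
\dot p=W+V_c,\qquad W=ue_1+ve_2+we_3,\qquad \dot\theta=q,\qquad \dot\psi=r/\cos\theta,\\
\dot v=X_v(u)\,r+Y_v(u)\,v,\qquad \dot w=X_w(u)\,q+Y_w(u)\,w+G\sin\theta .
\end{gathered}
\end{equation}
The actuators assign $\dot u,\dot q,\dot r$ freely.
The functions $X_v,X_w,Y_v,Y_w$ are affine, and $G$ is a constant.
In terms of the mass matrix of \cite{source}, the slopes of $X_v$ and $X_w$ are
\[
X_v'=-\frac{m_{11}m_{55}-m_{25}^2}{m_{22}m_{55}-m_{25}^2},\qquad
X_w'=\frac{m_{11}m_{44}-m_{34}^2}{m_{33}m_{44}-m_{34}^2}.
\]

\begin{assumption}\label{as1}
$X_v'\ne0$, $X_w'\neq0$, and $Y_v(u),Y_w(u)<0$ for all $u>0$.
\end{assumption}

A \emph{solution} is any locally Lipschitz $(p,u,v,w,\theta,\psi)$ that satisfies \eqref{eq:model} almost everywhere for some $q,r$.
Our negative results thus allow even jumps in the angular rates.

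\subsection{Vehicle Model Driven by the Velocity}
We use the state $x=(W,\theta,\psi)$, with $\psi$ taken modulo $2\pi$, and define
\[
h=W\cdot e_h,\qquad D_v=h+X_v(u)\cos\theta,\qquad D_w=u-X_w(u).
\]
Differentiating $u=W\cdot e_1$, $v=W\cdot e_2$, $w=W\cdot e_3$ and using \eqref{eq:model} gives
\begin{equation}\label{eq:rates}
\begin{aligned}
\dot u&=e_1\cdot\dot W-w\dot\theta+v\cos\theta\,\dot\psi,\\
D_v\dot\psi&=e_2\cdot\dot W-Y_vv,\\
D_w\dot\theta&=-e_3\cdot\dot W-v\sin\theta\,\dot\psi+Y_ww+G\sin\theta .
\end{aligned}
\end{equation}
The set of nonsingular forward motion is
\[
\Omega=\{x:\ |\theta|<\pi/2,\ u>0,\ h>0,\ D_v>0,\ D_w>0\}.
\]
The last two inequalities make \eqref{eq:rates} solvable for the angular rates.
They are the 3D counterpart of \cite[Condition~1]{belleter}.
In $\Omega$, every solution satisfies
\begin{equation}\label{eq:driven}
\dot x=H_{\dot W}(x)+F(x).
\end{equation}
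Here, for $b\in\R^3$, the vector field $H_b$ has $W$-component $b$ and attitude components
\begin{equation}\label{eq:H}
H_b\psi=\frac{e_2\cdot b}{D_v},\qquad H_b\theta=-\frac{e_3\cdot b+v\sin\theta\,H_b\psi}{D_w}.
\end{equation}
The field $F$ has $W$-component zero and attitude components $f=(f_\theta,f_\psi)$, where
\begin{equation}\label{eq:F}
f_\psi=-\frac{Y_vv}{D_v},\qquad f_\theta=\frac{Y_ww+G\sin\theta-v\sin\theta\,f_\psi}{D_w}.
\end{equation}
These fields are real analytic on $\Omega$.
We let vector fields act on functions as derivations, and write $\ad_XY=[X,Y]=XY-YX$.
The bracket $[H_a,H_b]$ is bilinear and antisymmetric in $(a,b)$, so
\begin{equation}\label{eq:Gamma}
[H_a,H_b](x)=\Gamma(x)(a\times b)
\end{equation}
for a smooth matrix function $\Gamma$.

\subsection{Trim States and the Operating Envelope}
We choose the unit of time so that the desired speed along the path is $1$.
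Fix a slope limit $\bar\gamma\in(0,\pi/2)$, and let $T(\gamma,\chi)$ be the first column of $R(\gamma,\chi)$.
The relative velocities of straight-line motion form the compact set
\[
\mathcal W=\{T(\gamma,\chi)-V_c:\ |\gamma|\le\bar\gamma,\ \chi\in\R\}.
\]

\begin{assumption}\label{as2}
Every $W\in\mathcal W$ has the form $S\,T(\gamma,\chi)$ with $S>0$ and $|\gamma|<\pi/2$.
On the interval $\{|\theta|<\pi/2,\ |\theta-\gamma|<\pi/2\}$, the function
\[
\Phi_W(\theta)=Y_w\big(S\cos(\theta-\gamma)\big)\,S\sin(\theta-\gamma)+G\sin\theta
\]
has exactly one zero $\theta^*$.
Moreover, $\Phi_W'(\theta^*)<0$ and $(W,\theta^*,\chi)\in\Omega$.
\end{assumption}

\emph{Remark:} The assumption says that straight-line motion has a unique stable trim.
For $G=0$ and $V_c=0$, it reduces to $1+X_v(1)>0$ and $1-X_w(1)>0$.
If also $Y_w(0)<0$, it continues to hold for small $G$ and $V_c$.

We call $\eta^*(W)=(\theta^*,\chi)$ the \emph{trim attitude}.
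By the implicit function theorem, $\eta^*$ extends smoothly to a neighborhood of $\mathcal W$, with $f(W,\eta^*(W))=0$.
An \emph{envelope} is any compact set $K\subset\Omega$ whose interior contains the trim states $(W,\eta^*(W))$, $W\in\mathcal W$.
It may be arbitrarily large.
From now on, Assumptions~\ref{as1} and~\ref{as2} hold and an envelope $K$ is fixed.

\section{Control Objectives}\label{sec:obj}
A \emph{path} is a $C^\infty$ curve $p_p(\xi)$, parametrized by arc length $\xi\geq0$, with tangent $T(\theta_p,\psi_p)$ and $|\theta_p|\le\bar\gamma$.
Its two curvatures are those of \cite{source},
\[
c=(\kappa,\iota)=(\theta_p',\psi_p').
\]
For $0<\alpha\le1$, we write
\[
[c]_\alpha=\sup_{\xi\neq\zeta}\frac{|c(\xi)-c(\zeta)|}{|\xi-\zeta|^\alpha},\qquad \|c\|_\alpha=\|c\|_\infty+[c]_\alpha .
\]

A \emph{formation} is a list of offsets $\rho_1,\dots,\rho_n\in\R^3$ with sum zero.
It is a \emph{line abreast} if all the offsets lie on the $y$-axis.
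An offset $\rho=(\rho_x,\rho_y,\rho_z)$ defines the \emph{slot}
\begin{equation}\label{eq:slot}
p_d=p_p(\xi)+N,\qquad N=R(\theta_p,\psi_p)\rho .
\end{equation}
The path-following and formation-keeping errors of \cite{source} both vanish exactly when every vehicle is in its slot.
Except in Section~\ref{sec:example}, we take $\xi=t$.

The slot is \emph{feasible} on a path if some solution has $p(t)=p_d(t)$ and $x(t)\in K$ for all $t\ge0$.
The formation is feasible if all its slots are.
The vehicles are dynamically decoupled, so we study one slot at a time.

Differentiating \eqref{eq:slot} gives
\begin{equation}\label{eq:vd}
\dot p_d=T(\theta_p,\psi_p)+\kappa\,b_1+\iota\,b_2,\qquad b_1=e_2(\psi_p)\times N,\qquad b_2=e_z\times N .
\end{equation}
Since $e_2(\psi_p)\times e_z=e_h(\psi_p)$, we have
\begin{equation}\label{eq:cross}
b_1\times b_2=(\rho_x\cos\theta_p+\rho_z\sin\theta_p)\,N,\qquad N\cdot e_z=\rho_z\cos\theta_p-\rho_x\sin\theta_p .
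\end{equation}
We define the \emph{area rate} of the slot as
\begin{equation}\label{eq:area}
\mathcal A(\xi)=|\rho|\;|\rho_x\cos\theta_p+\rho_z\sin\theta_p|\;|\kappa\iota'-\iota\kappa'| .
\end{equation}
It vanishes on every path if $\rho$ lies on the $y$-axis.
It also vanishes for every $\rho$ on horizontal paths, on paths in a vertical plane, and on circular helices with a vertical axis.

\section{Control System}\label{sec:control}
The positive results use feedback linearization with a dynamic extension.
The controller knows the model, the current, and $c$ with its first two derivatives.

By \eqref{eq:rates}, at every $x\in\Omega$ the map $(\dot u,q,r)\mapsto\dot W$ is affine, and its determinant is $D_vD_w/\cos\theta\neq0$.
We make $\dot u$ a controller state.
Differentiating once more shows that the inputs $(\ddot u,\dot q,\dot r)$ assign $\ddot W=\dddot p$ freely.
With $\tilde p=p-p_d$ and a gain $\eps>0$, we choose the inputs so that
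\begin{equation}\label{eq:control}
\ddot z+2\dot z+z=0,\qquad z=\dot{\tilde p}+\eps\frac{\tilde p}{\sqrt{1+|\tilde p|^2}} .
\end{equation}
The saturated term has the same form as the along-track correction in \cite{belleter,source}.
The control law is defined while $x\in\Omega$, and the attitude then obeys \eqref{eq:driven}.

\section{Closed-Loop Analysis}\label{sec:analysis}
\subsection{Paths That No Controller Can Follow}
We need three lemmas.
The first shows that a straight stretch erases the initial attitude.

\begin{lemma}\label{lem:sync}
Let $W_1\in\mathcal W$, and let $\mathcal N$ be a neighborhood of $\eta^*(W_1)$.
There is $t_0>0$ such that every solution with $W\equiv W_1$ and $x\in K$ on $[0,t_0]$ has $\eta(t_0)\in\mathcal N$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:sync}.\end{proof}

The second shows that, at every attitude, some iterated bracket changes the yaw.

\begin{lemma}\label{lem:bracket}
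Let $\Pi\subset\R^3$ be a two-dimensional subspace with $e_z\notin\Pi$.
For every $x^*\in\Omega$, there are $a,b\in\Pi$ and $k\ge1$ such that $(\ad_{H_a}^kH_b)\psi\neq0$ at $x^*$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:bracket}.\end{proof}

The third shows that all such brackets can be generated at an arbitrarily small H\"older cost.
Call a vector field \emph{tame} if it is smooth and bounded together with all its derivatives.
Let $P_1,P_2$ be tame fields on a Euclidean space, and write $P_a=a_1P_1+a_2P_2$ for $a\in\R^2$.
A \emph{loop} on a compact interval $I$ is a smooth map $\ell:I\to\R^2$ that vanishes near the endpoints.

We call a tame field $Z$ \emph{free} if the following holds.
For every $I$, every tame time-dependent field $Q$, every $s\in\R$ and every $\delta>0$, there is a loop $\ell$ on $I$ with $[\ell]_{1/2}<\delta$ such that the transition maps over $I$ of
\[
\dot y=Q(t,y)+P_{\dot\ell(t)}(y)\qquad\text{and}\qquad \dot y=Q(t,y)+sZ(y)
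\]
differ uniformly by less than $\delta$.

\begin{lemma}\label{lem:free}
For all $a,b\in\R^2$ and $k\ge1$, the field $\ad_{P_a}^kP_b$ is free.
\end{lemma}
\begin{proof}See Appendix~\ref{app:free}.\end{proof}

We will also use a simple fact about concatenation.
If loops on non-overlapping intervals each have $[\ell]_{1/2}\le\delta$, then their concatenation, extended by zero, has seminorm at most $2\delta$.
Indeed, between two times in different intervals, each of the two loops has a zero.

\begin{theorem}\label{thm:neg}
Let $(\rho_x,\rho_z)\neq(0,0)$ and $\eps>0$.
There is a path with $\|c\|_{1/2}\le\eps$, whose tangent is periodic with some period $L$, such that the following hold on every interval $[jL,(j+1)L]$, $j=0,1,\dots$
\begin{enumerate}
\item[(a)] No solution satisfies $p=p_d$ and $x\in K$ throughout the interval.
\item[(b)] For every $M$ there is $\delta>0$, independent of $j$, such that every solution with $|\dot u|,|q|,|r|\le M$ has $x\notin K$ or $|p-p_d|>\delta$ at some time in the interval.
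\end{enumerate}
\end{theorem}

\emph{Remark:} The path is smooth with periodic tangent, so all its derivatives are bounded.
The initial state is arbitrary, and the controller may know the entire path and the current.
By (b), no controller with bounded rates can keep the vehicle in $K$ and make $p-p_d$ tend to zero, however large the bound on the rates is.

\begin{proof}
\emph{Step 1: The curvature as an input.}
Choose $\gamma_1\in(-\bar\gamma,\bar\gamma)$ so that
\[
(\rho_x\cos\gamma_1+\rho_z\sin\gamma_1)(\rho_z\cos\gamma_1-\rho_x\sin\gamma_1)\ne0 .
\]
Only finitely many values are excluded.
By \eqref{eq:cross}, at $(\theta_p,\psi_p)=(\gamma_1,0)$ the vectors $b_1,b_2$ span the plane $\Pi=N^\perp$, and $e_z\notin\Pi$.
Let $W_1=T(\gamma_1,0)-V_c$.

Introduce $y=(\theta_p,\psi_p,\kappa,\iota,\theta,\psi)\in\R^6$.
By \eqref{eq:vd}, a vehicle in its slot has the state
\[
x(y)=\big(T(\theta_p,\psi_p)-V_c+\kappa b_1+\iota b_2,\ \theta,\ \psi\big).
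\]
By \eqref{eq:driven}, while $x(y)\in\Omega$ we have
\begin{equation}\label{eq:y}
\dot y=P_0(y)+\dot\kappa\,P_1(y)+\dot\iota\,P_2(y).
\end{equation}
The field $P_1$ has $\kappa$-component $1$ and the attitude components of $H_{b_1}$, and its other components vanish.
The field $P_2$ is defined in the same way from $\iota$ and $H_{b_2}$.
The smooth field $P_0$ collects the remaining terms, including $\dot\theta_p=\kappa$ and $\dot\psi_p=\iota$.
The fields $P_1,P_2$ are tangent to the slice $(\theta_p,\psi_p)=(\gamma_1,0)$.
On this slice, the map $y\mapsto x(y)$ identifies them, and hence their brackets, with $H_{b_1},H_{b_2}$ and their brackets on $\{W\in W_1+\Pi\}$.

Multiply the attitude components of the three fields by a smooth function of $x(y)$ that has compact support in $\Omega$ and equals $1$ near $K$.
Multiply also the attitude and path-angle components by a compactly supported smooth function of $c$ that equals $1$ for $|c|\le2$.
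The resulting fields are tame on $\R^6$.
They are unchanged near every point with $x(y)\in K$ and $|c|\le1$.
From now on, \eqref{eq:y} denotes the modified system.

\emph{Step 2: Brackets lead out of $K$.}
Let $\mathcal Z$ be the set of fields $\ad_{P_a}^kP_b$ with $a,b\in\R^2$ and $k\ge1$.
These fields have only attitude components.
Let $\mathcal O$ be the set of points reached from $y_1=(\gamma_1,0,0,0,\eta^*(W_1))$ by finite compositions of their flows, in both directions of time.
On $\mathcal O$ we have $W=W_1$.

Suppose that $x(\mathcal O)\subset K$.
The set $\mathcal O$ is connected and $h>0$ on it, so $\psi$ stays in an interval of length $\pi$.
The closure of $\mathcal O$ is therefore compact, and it is invariant under the flows.
At a point $y^*$ of the closure where $\psi$ is largest, $Z\psi=0$ for all $Z\in\mathcal Z$.
Since $x(y^*)\in K$, this contradicts Lemma~\ref{lem:bracket}.
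Hence there are $Z_1,\dots,Z_m\in\mathcal Z$ and $s_1,\dots,s_m\in\R$ such that
\[
y_2=\exp(s_mZ_m)\circ\dots\circ\exp(s_1Z_1)(y_1)\qquad\text{satisfies}\qquad x(y_2)\notin K .
\]

\emph{Step 3: A small curvature signal leads out of $K$.}
On $m$ consecutive intervals of length $\tau$, let $\dot y=P_0+(s_i/\tau)Z_i$, $i=1,\dots,m$.
As $\tau\to0$, the endpoint of the trajectory from $y_1$ tends to $y_2$.
Fix $\tau\le1/m$ so small that this endpoint has $x\notin K$.

Let $\eps'=\min\{1,\ \eps/3,\ \bar\gamma-|\gamma_1|\}$.
By Lemma~\ref{lem:free} with $Q=P_0$, we can replace each term $(s_i/\tau)Z_i$ by a loop of seminorm at most $\eps'$, so that the endpoint still has $x\notin K$.
Let $c_1$ be the concatenation of these loops on $[0,m\tau]$.
By continuous dependence on initial data, there is a neighborhood $\mathcal N$ of $\eta^*(W_1)$ with the following property.
Every trajectory of \eqref{eq:y} with $c=c_1$ that starts at $(\gamma_1,0,0,0,\eta)$, $\eta\in\mathcal N$, ends with $x\notin K$.

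\emph{Step 4: The path.}
Take $t_0$ from Lemma~\ref{lem:sync}.
Start with the tangent $T(\gamma_1,0)$, and let $c$ be zero for a length $t_0$, then $c_1$, and then $-c_1$.
Repeat this with period $L=t_0+2m\tau$.
The tangent is periodic because $c$ has mean zero.
Moreover, $\|c\|_\infty\le\eps'$, $[c]_{1/2}\le2\eps'$ and $|\theta_p-\gamma_1|\le\eps'$, so the path has the required bounds.

Suppose that a solution has $p=p_d$ and $x\in K$ during a period.
After the straight stretch, its attitude is in $\mathcal N$.
It then satisfies the modified system \eqref{eq:y}, since the cutoffs equal $1$ along it.
By Step~3 it leaves $K$, a contradiction.
This proves (a).

If (b) fails, then by periodicity there is a sequence of solutions on $[0,L]$ with $x\in K$, with rates bounded by $M$, and with $p\to p_d$ uniformly.
By \eqref{eq:model}, their states are uniformly Lipschitz.
Along a subsequence, the states converge uniformly and $q,r$ converge weak-$*$ in $L^\infty$.
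The model is affine in $q,r$, so the limit is a solution.
It has $p=p_d$ and $x\in K$, which contradicts (a).
\end{proof}

\subsection{Sufficient Conditions}
The next lemma removes the oscillating part of the velocity and leaves only the area that it sweeps.

\begin{lemma}\label{lem:normal}
Let a solution lie in $K$, and write $W=\bar W+b$ with $\bar W$ and $b$ locally Lipschitz in time.
If $|b|$ is below a positive constant depending only on the model and $K$, then $\bar x=\exp(-H_b)(x)$ is defined.
Its $W$-component is $\bar W$, it satisfies $|\bar x-x|=O(|b|)$, and almost everywhere
\begin{equation}\label{eq:normal}
\dot{\bar x}=F(\bar x)+\tfrac12\Gamma(x)(b\times\dot b)+O\big(|b|+|\dot{\bar W}|+|b|\,|b\times\dot b|\big).
\end{equation}
The implied constants depend only on the model and $K$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:normal}.\end{proof}

Let $W_0(t)=T(\theta_p(t),\psi_p(t))-V_c$, and let $x_0(t)=(W_0(t),\eta^*(W_0(t)))$ be the corresponding trim state.

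\begin{theorem}\label{thm:pos}
Fix $\alpha\in(1/2,1]$.
There are constants $\eps_0,C>0$, independent of the path and of $\rho$, such that the following holds for $0<\eps\le\eps_0$.
Suppose that $(1+|\rho|)\|c\|_\infty\le\eps$ and that at least one of the conditions
\[
\text{\rm(i)}\quad \sup_\xi\mathcal A(\xi)\le\eps,\qquad\qquad \text{\rm(ii)}\quad (1+|\rho|)\,[c]_\alpha\le\eps
\]
is satisfied.
Then the slot is feasible.
Moreover, under the controller \eqref{eq:control}, every solution with
\[
|\dot{\tilde p}(0)|\le\eps,\qquad|\ddot{\tilde p}(0)|\le\eps,\qquad|\eta(0)-\eta^*(W_0(0))|\le\eps
\]
exists for all $t\ge0$, stays in $K$, and satisfies $|x-x_0|\le C\eps$.
The error $(\tilde p,\dot{\tilde p},\ddot{\tilde p})$ tends to zero exponentially, uniformly for $\tilde p(0)$ in any bounded set.
\end{theorem}

\begin{proof}
Below, $C$ denotes constants independent of the path, $\rho$ and $\eps$.

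\emph{Position error.}
We have $|z(0)|,|\dot z(0)|\le2\eps$ when $\eps\le1$.
As long as the solution exists, \eqref{eq:control} gives $|z|+|\dot z|\le C\eps e^{-t/2}$, and hence $|\dot{\tilde p}|+|\ddot{\tilde p}|\le C\eps$.
The upper right derivative of $|\tilde p|$ is at most
\[
-\eps\,|\tilde p|/\sqrt{1+|\tilde p|^2}+|z| .
\]
This first gives $|\tilde p|\le|\tilde p(0)|+C\eps$.
Inserting this bound in the square root gives the claimed exponential convergence.

\emph{Damping near trim.}
At a trim state $v=0$, so $\partial_\psi u=\partial_\psi w=0$ and $\partial_\psi v=-h$.
By \eqref{eq:F},
\[
\partial_\eta f=\operatorname{diag}\big(\Phi_W'(\theta^*)/D_w,\ Y_vh/D_v\big)
\]
there, and both entries are negative.
By compactness, there are $\mu,d_0>0$ such that
\begin{equation}\label{eq:damp}
(W,\eta^*(W)+d)\in K,\qquad d\cdot f(W,\eta^*(W)+d)\le-\mu|d|^2
\end{equation}
whenever $\operatorname{dist}(W,\mathcal W)\le d_0$ and $|d|\le2d_0$.

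By \eqref{eq:vd}, $W=\bar W+b$ with $\bar W=W_0+\dot{\tilde p}$ and $b=\kappa b_1+\iota b_2$.
The hypotheses give
\begin{equation}\label{eq:small}
|W-W_0|+|b|+|\dot{\bar W}|+|\dot b_1|+|\dot b_2|\le C\eps .
\end{equation}
Let $d=\eta-\eta^*(W)$, so that $|d(0)|\le C\eps$.
Consider the maximal interval from $t=0$ on which the solution exists and $|d|\le d_0$.
We show that $|d|\le C\eps$ there.

\emph{Case (i).}
By \eqref{eq:small},
\[
b\times\dot b=(\kappa\iota'-\iota\kappa')\,b_1\times b_2+O(\eps^3),
\]
so $|b\times\dot b|\le C\eps$ by \eqref{eq:cross} and \eqref{eq:area}.
Write $\bar x=(\bar W,\bar\eta)$ as in Lemma~\ref{lem:normal}, and let $\bar d=\bar\eta-\eta^*(\bar W)$.
Then $|\bar d-d|\le C\eps$, and \eqref{eq:normal} and \eqref{eq:damp} give
\[
\bar d\cdot\dot{\bar d}\le-\mu|\bar d|^2+C\eps|\bar d| .
\]
Therefore $|\bar d|\le C\eps$ and $|d|\le C\eps$.

\emph{Case (ii).}
By \eqref{eq:driven}, $\dot d=f(W,\eta^*(W)+d)+B(W,d)\dot W$ with a smooth matrix $B$.
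Take a subinterval $[t_1,t_2]$ of length at most $1$, and compute seminorms on it.
By (ii) and \eqref{eq:small}, $[W]_\alpha\le C\eps$.
Young's inequality \cite{young,friz} states that, for $C^1$ functions $g,W$ and $\alpha>1/2$,
\[
\Big|\int_s^t\big(g(\tau)-g(s)\big)\dot W(\tau)\,d\tau\Big|\le C_\alpha[g]_\alpha[W]_\alpha|t-s|^{2\alpha}.
\]
Applying it to $J(t)=\int_{t_1}^tB(W,d)\dot W\,d\tau$ gives $[J]_\alpha\le C\eps(1+[d]_\alpha)$.
We also have $[d]_\alpha\le C+[J]_\alpha$.
Both seminorms are finite, so $[J]_\alpha\le C\eps$ for small $\eps_0$, and thus $|J|\le C\eps$.
The derivative of $d-J$ is $f(W,\eta^*(W)+d-J)+O(\eps)$.
Hence, by \eqref{eq:damp},
\[
|d(t)|\le e^{-\mu(t-t_1)}|d(t_1)|+C\eps,\qquad t\in[t_1,t_2].
\]
Iterating over unit intervals gives $|d|\le C\eps$.

\emph{Conclusion.}
For small $\eps_0$ we have $C\eps<d_0$, so $|d|$ never reaches $d_0$ and $x$ stays in $K$.
By \eqref{eq:rates}, the states $\dot u,q,r$ are bounded on bounded time intervals, so the solution exists for all time.
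The bound on $x-x_0$ follows from \eqref{eq:small}.
Finally, take $\eta(0)=\eta^*(W_0(0))$ and $\tilde p(0)=\dot{\tilde p}(0)=\ddot{\tilde p}(0)=0$, which is possible by Section~\ref{sec:control}.
Then $p\equiv p_d$, so the slot is feasible.
\end{proof}

\subsection{Classification and Dependence on the Number of Vehicles}
The \emph{curvature limit} $\kappa^*$ of a formation is the supremum of all $\eps\geq0$ such that the formation is feasible on every path with $\|c\|_\infty\le\eps$.

\begin{corollary}\label{cor}
\begin{enumerate}
\item[(a)] $\kappa^*>0$ if and only if the formation is a line abreast.
\item[(b)] For any other formation and $\alpha\in(0,1]$, a sufficiently small positive bound on $\|c\|_\alpha$ guarantees feasibility if and only if $\alpha>1/2$.
\item[(c)] Among formations of $n\ge2$ vehicles with pairwise distances at least $d_{\min}>0$,
\[
\frac{1}{C(1+n\,d_{\min})}\le\sup\kappa^*\le\frac{C}{n\,d_{\min}},
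\]
where $C$ is independent of $n$ and $d_{\min}$.
\end{enumerate}
\end{corollary}

\begin{proof}
For a line abreast, $\mathcal A=0$ for all slots, so Theorem~\ref{thm:pos} gives $\kappa^*\ge\eps_0/(1+\max_i|\rho_i|)$.
For any other formation, Theorem~\ref{thm:neg} gives $\kappa^*=0$.
Part (b) follows from the two theorems, since $\|c\|_\alpha\le3\|c\|_{1/2}$ for $\alpha\le1/2$.

The lower bound in (c) is obtained from an equally spaced line abreast.
For the upper bound, by (a) we need only consider lines abreast.
Some slot then has $|\rho_y|\ge n\,d_{\min}/4$.
On a horizontal circle of curvature $\eps$ with this slot on the outside, the slot has speed $1+\eps|\rho_y|$.
Feasibility requires this speed to be at most $\max_K|W|+|V_c|$.
\end{proof}

\emph{Remark:} The theorem in \cite{source} is about the barycenter alone.
Corollary~\ref{cor} shows that its conditions cannot be carried over to exact formation keeping in our setting, even with a different controller and smaller curvature constants.

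\section{An Explicit Example}\label{sec:example}
The path in Theorem~\ref{thm:neg} combines many frequencies.
If the attitude must stay near trim, a single frequency already gives an obstruction.
For $\eps>0$ and $\lambda\ge1$, consider the corkscrew
\begin{equation}\label{eq:cork}
\theta_p=\gamma_1+\frac\eps\lambda\sin\lambda\xi,\qquad \psi_p=-\frac\eps\lambda\cos\lambda\xi .
\end{equation}
It has $|c|=\eps$ and $\kappa\iota'-\iota\kappa'=\eps^2\lambda$.
For this example we also let the controller vary the speed along the path.

\begin{theorem}\label{thm:ex}
Let $G=0$, $V_c=0$, $(\rho_x,\rho_z)\ne(0,0)$ and $0<U_1\le U_2$.
If $\rho_z=0$, assume also that $X_v(u)\neq0$ on $K$.
There are $\gamma_1\in(-\bar\gamma,\bar\gamma)$ and $\delta,C>0$ such that the following holds for all $\eps\le\delta$ and $\lambda\ge1$.
Suppose that a solution stays in its slot on \eqref{eq:cork} under a $C^2$ timing law $\xi(t)$, and that for all $t\ge0$
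\[
U_1\le\dot\xi\le U_2,\qquad|\ddot\xi|\le a_{\max},\qquad x\in K,\qquad|\theta-\gamma_1|+|\psi|\le\delta .
\]
Then $\eps^2\lambda\le C(1+a_{\max})$.
\end{theorem}

\begin{proof}
Choose $\gamma_1\neq0$ so that $\rho_x\cos\gamma_1+\rho_z\sin\gamma_1\ne0$ and
\begin{equation}\label{eq:nonzero}
X_v'\rho_z\cos\gamma_1-\rho_x\frac{X_v(u)\sin\gamma_1}{D_w}\neq0\qquad\text{on }K .
\end{equation}
If $\rho_z\ne0$, every sufficiently small $\gamma_1\neq0$ works.
If $\rho_z=0$, every $\gamma_1\ne0$ works.

Apply Lemma~\ref{lem:normal} with $\bar W=\dot\xi\,T(\theta_p,\psi_p)$ and $b=\dot\xi(\kappa b_1+\iota b_2)$.
Then $|b|=O(\eps)$ and $|\dot{\bar W}|=O(1+a_{\max})$.
The part of $\dot b$ containing $\ddot\xi$ is parallel to $b$, so
\[
b\times\dot b=\dot\xi^3\eps^2\lambda\,(\rho_x\cos\theta_p+\rho_z\sin\theta_p)\,N+O(\eps^3).
\]
Along the solution, $w=O(\delta)$, $e_1\cdot N=\rho_x+O(\delta)$ and $e_3\cdot N=\rho_z+O(\delta)$.
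By \eqref{eq:yawbracket} in Appendix~\ref{app:bracket}, the yaw component of $\Gamma(x)N$ is $-D_v^{-2}$ times the expression in \eqref{eq:nonzero}, up to $O(\delta)$.
For small $\delta$, it is bounded away from zero and therefore keeps its sign.
By \eqref{eq:normal}, for one fixed choice of sign and constants $C_1,C_2>0$, the yaw component $\bar\psi$ of $\bar x$ satisfies
\[
\pm\dot{\bar\psi}\ge C_1\eps^2\lambda-C_2(1+a_{\max}).
\]
Since $\bar\psi=\psi+O(\eps)$ is bounded, the right-hand side cannot be positive.
\end{proof}

Conversely, Theorem~\ref{thm:pos}(i) shows that the slot can be held at unit speed, within the same attitude bound, when $\eps$ and $\eps^2\lambda$ are small.
For a fixed slot as in Theorem~\ref{thm:ex} and $\eps\to0$, the critical frequency is therefore of order $\eps^{-2}$, as the area-rate condition predicts.
All three offsets $(0,10,5)$, $(0,-10,5)$ and $(0,0,-10)$ used in \cite{source} have $\rho_z\neq0$.
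Thus Theorem~\ref{thm:neg} applies to each of them, and so does Theorem~\ref{thm:ex} when $G=0$ and $V_c=0$.

\section{Conclusions and Future Work}\label{sec:concl}
For 5DOF vehicles moving along the path at constant speed within a compact nonsingular envelope, a curvature bound guarantees exact formation path following only for a line abreast.
Every other formation requires some control of how the curvature varies, and $1/2$ is the critical H\"older exponent.

The obstruction concerns exact and asymptotic following.
It relies on rapidly varying curvature, and we do not claim that the unavoidable position error is large.
We have not treated motion through the singular set $D_vD_w=0$, unrestricted timing laws, 6DOF models, or other output points such as the zero-sideslip point of \cite{krstic}.
The controller in Section~\ref{sec:control} also assumes a known current and does not include collision avoidance.
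Determining the smallest achievable formation error under given actuator limits is a natural next problem.

\begin{thebibliography}{99}
\bibitem{source} J.~Matou\v{s}, K.~Y. Pettersen, and C.~Paliotta, ``Formation path following control of underactuated AUVs -- with proofs,'' arXiv:2111.03455, 2021.
\bibitem{belleter} D.~Belleter, M.~A. Maghenem, C.~Paliotta, and K.~Y. Pettersen, ``Observer based path following for underactuated marine vessels in the presence of ocean currents: A global approach,'' \emph{Automatica}, vol.~100, pp.~123--134, 2019; arXiv:1810.06974.
\bibitem{eek} \AA.~Eek, K.~Y. Pettersen, E.-L.~M. Ruud, and T.~R. Krogstad, ``Formation path following control of underactuated USVs,'' \emph{European Journal of Control}, 2021; arXiv:2011.05021.
\bibitem{singfree} J.~Matou\v{s}, K.~Y. Pettersen, D.~Varagnolo, and C.~Paliotta, ``Singularity-free formation path following of underactuated AUVs,'' \emph{IFAC-PapersOnLine}, vol.~56, no.~2, pp.~6731--6738, 2023.
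\bibitem{tabuada} P.~Tabuada, G.~J. Pappas, and P.~Lima, ``Motion feasibility of multi-agent formations,'' \emph{IEEE Transactions on Robotics}, vol.~21, no.~3, 2005.
\bibitem{he} X.~He \emph{et al.}, ``Roto-translation invariant formation of fixed-wing UAVs in 3D: Feasibility and control,'' arXiv:2302.11765, 2023.
\bibitem{kurzweil} J.~Kurzweil and J.~Jarn\'{\i}k, ``Limit processes in ordinary differential equations,'' \emph{Z. Angew. Math. Phys.}, vol.~38, 1987.
\bibitem{sussmannliu} H.~J. Sussmann and W.~Liu, ``Limits of highly oscillatory controls and the approximation of general paths by admissible trajectories,'' in \emph{Proc. 30th IEEE Conf. Decision and Control}, 1991.
\bibitem{leonard} N.~E. Leonard and P.~S. Krishnaprasad, ``Motion control of drift-free, left-invariant systems on Lie groups,'' \emph{IEEE Transactions on Automatic Control}, vol.~40, no.~9, 1995.
\bibitem{young} L.~C. Young, ``An inequality of the H\"older type, connected with Stieltjes integration,'' \emph{Acta Mathematica}, vol.~67, pp.~251--282, 1936.
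\bibitem{lyons} T.~J. Lyons, ``Differential equations driven by rough signals,'' \emph{Rev. Mat. Iberoamericana}, vol.~14, pp.~215--310, 1998.
\bibitem{friz} P.~K. Friz and N.~B. Victoir, \emph{Multidimensional Stochastic Processes as Rough Paths}. Cambridge University Press, 2010.
\bibitem{doss} H.~Doss, ``Liens entre \'equations diff\'erentielles stochastiques et ordinaires,'' \emph{Ann. Inst. H. Poincar\'e B}, vol.~13, 1977.
\bibitem{sussmann} H.~J. Sussmann, ``On the gap between deterministic and stochastic ordinary differential equations,'' \emph{Annals of Probability}, vol.~6, 1978.
\bibitem{krstic} K.~Y. Pettersen and M.~Krstic, ``Control of underactuated surface vessels---Part I: Stabilization in polar coordinates,'' arXiv:2611.28620, 2026.
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:sync}}\label{app:sync}
Write $W_1=S\,T(\gamma,\chi)$ and $\beta=\chi-\psi$.
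Then $h=S\cos\gamma\cos\beta$ and $v=S\cos\gamma\sin\beta$.
Since $h>0$, we may take $|\beta|<\pi/2$.
By \eqref{eq:F}, $\dot\beta=Y_vv/D_v$.
The ratio $Y_v/D_v$ is negative and bounded away from zero on $K$, so $|\beta(t)|\le(\pi/2)e^{-\mu_1t}$ for a constant $\mu_1>0$.

Next,
\[
u=S(\cos\gamma\cos\beta\cos\theta+\sin\gamma\sin\theta)\le S\cos(\theta-\gamma).
\]
On $K$, both $u$ and $\cos\theta$ are bounded below by positive constants.
Hence $\theta$ stays in a fixed compact subinterval of the interval in Assumption~\ref{as2}.
On this subinterval, $(\theta-\theta^*)\Phi_{W_1}(\theta)\le-\mu_2(\theta-\theta^*)^2$ for some $\mu_2>0$.
By \eqref{eq:F}, $D_w\dot\theta=\Phi_{W_1}(\theta)+O(|\beta|)$, and $D_w$ lies between positive constants on $K$.
Thus $|\theta-\theta^*|$ also decays exponentially, uniformly over solutions in $K$. \qed

\section{The Yaw Bracket and Proof of Lemma~\ref{lem:bracket}}\label{app:bracket}
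\subsection{The Yaw Component of the Bracket}
Let $g=X_v(u)\cos\theta$.
From \eqref{eq:H} and the definitions of $u,v,w$,
\begin{equation}\label{eq:hom}
H_bv=g\,H_b\psi,\qquad H_bw=X_w(u)\,H_b\theta,\qquad H_bu=e_1\cdot b-w\,H_b\theta+v\cos\theta\,H_b\psi .
\end{equation}
Let $Z=[H_a,H_b]$.
The first identity gives $Zv=g\,Z\psi+(H_ag)(H_b\psi)-(H_bg)(H_a\psi)$.
Since $Z$ has no $W$-component, we also have $Zv=-h\,Z\psi$.
Therefore
\begin{equation}\label{eq:Zpsi}
-D_v\,[H_a,H_b]\psi=(H_ag)(H_b\psi)-(H_bg)(H_a\psi).
\end{equation}
Up to a multiple of $e_2\cdot b$, equations \eqref{eq:H} and \eqref{eq:hom} give
\[
H_bg=X_v'\cos\theta\;(e_1\cdot b)+\frac{X_v'w\cos\theta+X_v\sin\theta}{D_w}\,(e_3\cdot b).
\]
The omitted multiple cancels in \eqref{eq:Zpsi}.
Hence, for $\nu\in\R^3$, the yaw component of $\Gamma(x)\nu$ is
\begin{equation}\label{eq:yawbracket}
-\frac1{D_v^2}\Big(X_v'\cos\theta\;(e_3\cdot\nu)-\frac{X_v'w\cos\theta+X_v\sin\theta}{D_w}\,(e_1\cdot\nu)\Big).
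\end{equation}

\subsection{Proof of the Lemma}
Let $\psi^*$ be the yaw at $x^*$.
The plane $\Pi$ projects isomorphically onto the horizontal plane.
Choose $a,b\in\Pi$ with horizontal projections $e_h(\psi^*)$ and $e_2(\psi^*)$, respectively.
Then
\[
H_a\psi=-\sin(\psi-\psi^*)/D_v,\qquad H_b\psi=\cos(\psi-\psi^*)/D_v .
\]
In particular, $\psi=\psi^*$ along the integral curve $x(\sigma)$ of $H_a$ through $x^*$, which we consider for $\sigma$ near $0$.

Put $Z_k=\ad_{H_a}^kH_b$ and $\omega_k=Z_k\psi$.
Where $\psi=\psi^*$, we have
\[
\omega_{k+1}=H_a\omega_k-Z_k(H_a\psi)=H_a\omega_k+\omega_k/D_v .
\]
Suppose that $\omega_k(x^*)=0$ for all $k\ge1$.
By induction, all derivatives of $\omega_1(x(\sigma))$ vanish at $\sigma=0$.
By analyticity, $\omega_1$ vanishes along the curve.
Then \eqref{eq:Zpsi} shows that $H_ag=0$ along the curve.
Together with \eqref{eq:hom}, this gives
\begin{equation}\label{eq:over}
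X_v(u)\cos\theta=\text{const},\qquad v=\text{const},\qquad \frac{dw}{d\sigma}=X_w(u)\frac{d\theta}{d\sigma},\qquad \frac{dW}{d\sigma}=a .
\end{equation}
We show that these four conditions are incompatible.

If $\theta$ is constant, then so is $u$, because $X_v'\neq0$.
Then $w$ and $W$ are constant too, which contradicts $a\neq0$.
Hence $\theta$ can be used as the parameter on some subinterval.
The first condition in \eqref{eq:over} gives $u=u_0+u_1\sec\theta$ for constants $u_0,u_1$, and the third gives
\begin{equation}\label{eq:wprime}
\frac{dw}{d\theta}=X_w(u_0)+X_w'u_1\sec\theta .
\end{equation}
Write $a=|a|\,T(\varphi,\psi^*)$.
The component of $W$ along $e_3(\varphi,\psi^*)$ is constant, since this vector is orthogonal to $a$.
That is,
\begin{equation}\label{eq:line}
w\cos(\theta-\varphi)-u\sin(\theta-\varphi)=\text{const}.
\end{equation}
Solving \eqref{eq:line} for $w$ extends $w$ to a $2\pi$-periodic meromorphic function of $\theta\in\mathbb C$.
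By the identity theorem, \eqref{eq:wprime} and \eqref{eq:line} hold for this extension.
The derivative of a meromorphic function has zero residue at every pole, whereas $\sec\theta$ has simple poles.
Since $X_w'\neq0$, it follows that $u_1=0$.
Now $w$ is affine and periodic, and hence constant.
With $u$ and $w$ both constant, \eqref{eq:line} forces $u=w=0$.
This contradicts $u>0$ in $\Omega$. \qed

\section{Proof of Lemma~\ref{lem:free}}\label{app:free}
Rescaling time changes H\"older seminorms by a constant factor, so we take $I=[0,1]$.
We use the standard convergence of one-step schemes in the following form.
Suppose that, on each interval $[t,t+1/\lambda]$ of a uniform partition, a transition map equals
\[
y\mapsto y+\lambda^{-1}E(t,y)+O(\lambda^{-1-\vartheta}),
\]
uniformly in $y$ and $t$, where $E$ is tame and $0<\vartheta\le1$.
Then the composition of these maps is within $O(\lambda^{-\vartheta})$ of the transition map of $\dot y=E(t,y)$ over $I$.

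\subsection{The First Bracket}
Since $[P_a,P_b]=\det(a,b)[P_1,P_2]$, it is enough to treat $Z=[P_1,P_2]$.
Choose a loop $\ell=(\ell_1,\ell_2)$ on $I$ with $\int\ell_1\dot\ell_2\,dt=s$, and extend it periodically.
For positive integers $m$ and $\lambda$, let
\[
\ell^\lambda(t)=(m\lambda)^{-1/2}\ell(\lambda t),\qquad\text{so that}\qquad[\ell^\lambda]_{1/2}\le m^{-1/2}[\ell]_{1/2}.
\]
We keep $m$ fixed and record two facts about the limit $\lambda\to\infty$.

First, let $\tilde Q$ be any tame time-dependent field, and consider $\dot y=\tilde Q+P_{\dot\ell^\lambda}$ over one period of length $1/\lambda$.
In the second-order Picard expansion, the first-order terms in $P_1,P_2$ vanish because the loop is closed.
The second-order terms add up to $sZ/(m\lambda)$, because $\int\ell_i\dot\ell_i\,dt=0$ and $\int\ell_2\dot\ell_1\,dt=-s$.
The transition map is thus
\[
y\mapsto y+\lambda^{-1}\big(\tilde Q+(s/m)Z\big)+O(\lambda^{-3/2}).
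\]
Hence the transition map over $I$ converges uniformly to that of $\dot y=\tilde Q+(s/m)Z$.

Second, for every fixed loop $\Lambda$,
\begin{equation}\label{eq:max}
\limsup_{\lambda\to\infty}\,[\Lambda+\ell^\lambda]_{1/2}\le\max\big\{[\Lambda]_{1/2},\ m^{-1/2}[\ell]_{1/2}\big\}.
\end{equation}
Indeed, on time differences at least $\lambda^{-1/2}$, the function $\ell^\lambda$ contributes $O(\lambda^{-1/4})$ to the H\"older quotient.
On smaller time differences, the Lipschitz function $\Lambda$ contributes $O(\lambda^{-1/4})$.

Now set $\Lambda_0=0$ and $\Lambda_j=\Lambda_{j-1}+\ell^{\lambda_j}$ for $j=1,\dots,m$, and consider the systems
\[
\Sigma_j:\qquad \dot y=Q+P_{\dot\Lambda_j}+(1-j/m)\,sZ .
\]
Apply the first fact with $\tilde Q=Q+P_{\dot\Lambda_{j-1}}+(1-j/m)sZ$, and the second with $\Lambda=\Lambda_{j-1}$.
We can thus choose $\lambda_1,\dots,\lambda_m$ successively so that the transition maps of $\Sigma_j$ and $\Sigma_{j-1}$ differ by at most $m^{-2}$, and
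\[
[\Lambda_j]_{1/2}\le\max\big\{[\Lambda_{j-1}]_{1/2},\ m^{-1/2}[\ell]_{1/2}\big\}+m^{-2}.
\]
The transition maps of $\Sigma_m$ and $\Sigma_0$ then differ by at most $1/m$, and $[\Lambda_m]_{1/2}\le m^{-1/2}[\ell]_{1/2}+1/m$.
Taking $m$ large shows that $Z$ is free.

\subsection{Higher Brackets}
Suppose that $Z$ is free.
We show that $[P_a,Z]$ is free, which completes the proof by induction.

Let $\phi$ be a smooth $1$-periodic function that vanishes near $0$ and on $[3/4,1]$, and equals $1$ on $[1/4,1/2]$.
For a large integer $\lambda$, put $\sigma_1=\lambda^{-2/3}$ and $\sigma_2=s\lambda^{-1/3}$.
The loop $\ell_0(t)=\sigma_1\phi(\lambda t)\,a$ has $[\ell_0]_{1/2}=O(\lambda^{-1/6})$.
It is constant on the second and fourth quarters of each period of length $1/\lambda$.
Consider the system $\dot y=Q+P_{\dot\ell_0}$ with the field $4\lambda\sigma_2Z$ added on each second quarter and the field $-4\lambda\sigma_2Z$ added on each fourth quarter.

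If $Q=0$, its transition map over one period is
\[
\exp(-\sigma_2Z)\circ\exp(-\sigma_1P_a)\circ\exp(\sigma_2Z)\circ\exp(\sigma_1P_a)
=\mathrm{id}+\sigma_1\sigma_2[P_a,Z]+O\big(\sigma_1|\sigma_2|(\sigma_1+|\sigma_2|)\big).
\]
The error has this form because the map is the identity when $\sigma_1=0$ or $\sigma_2=0$.
Within a period, all partial transition maps are $O(\lambda^{-1/3})$-close to the identity in $C^1$.
By variation of constants, including $Q$ therefore adds $\lambda^{-1}Q+O(\lambda^{-4/3})$.
Since $\sigma_1\sigma_2=s/\lambda$, the transition map over one period is
\[
y\mapsto y+\lambda^{-1}\big(Q+s[P_a,Z]\big)+O(\lambda^{-4/3}).
\]
Over $I$, it is thus within $O(\lambda^{-1/3})$ of the transition map of $\dot y=Q+s[P_a,Z]$.

Fix $\lambda$ so large that this error and $[\ell_0]_{1/2}$ are both less than $\delta/2$.
On each of the $2\lambda$ quarters where a multiple of $Z$ acts, we have $\dot\ell_0=0$.
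Since $Z$ is free, we can replace this multiple by a loop on that quarter, with arbitrarily small seminorm and arbitrarily small change in the transition map.
There are finitely many pieces, and their transition maps are globally Lipschitz.
We can therefore make both the total change and the seminorm of the concatenated loops less than $\delta/2$.
Adding these loops to $\ell_0$ gives the required loop. \qed

\section{Proof of Lemma~\ref{lem:normal}}\label{app:normal}
For small $|b|$, the maps $\Psi_s=\exp(-sH_b)$, $0\le s\le1$, take $K$ into a fixed compact subset of $\Omega$.
They are $O(|b|)$-close to the identity in $C^1$, and $\Psi_1$ subtracts $b$ from $W$.
This proves the first assertions.

At a time of differentiability, define the push-forward
\[
E(s)=\big((\Psi_s)_*H_{\dot b}\big)(\bar x),\qquad\text{so that}\qquad E'(s)=\big((\Psi_s)_*[H_b,H_{\dot b}]\big)(\bar x).
\]
By variation of constants, the derivative of $\Psi_1(x)$ with respect to $b$, in the direction $\dot b$, is $-\int_0^1E(s)\,ds$.
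Hence, by \eqref{eq:driven},
\[
\dot{\bar x}=D\Psi_1(x)\big(F+H_{\dot{\bar W}}\big)(x)+E(1)-\int_0^1E(s)\,ds .
\]
The first term is $F(\bar x)+O(|b|+|\dot{\bar W}|)$.
Integrating by parts, the remaining terms equal $\int_0^1sE'(s)\,ds$.
By \eqref{eq:Gamma}, $E'(s)=\Gamma(x)(b\times\dot b)+O(|b|\,|b\times\dot b|)$.
Integrating against $s$ gives \eqref{eq:normal}. \qed

\end{document}
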